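\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,enumitem,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{Optimal Bounds under Unstructured Errors: Fully Inexact Generalized ADMM with a Limited Number of Proximal Weights}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{We study convex two-block problems in which both proximal subproblems are solved only to accuracy $\eps$ in function value, with errors in arbitrary directions. Hamadouche, Wu, Wallace and Mota stated an $O(1/N)+O(\eps)$ bound for $N$ steps of generalized ADMM in this model. We show that this bound fails, and we determine what can replace it. Among deterministic methods that use at most $q$ different proximal weights per function, the optimal normalized error after $N$ calls is $N^{-1}+(\eps^2/N)^{\alpha_q}+\eps$, where $\alpha_q=(2^q-1)/(3\cdot2^q-2)$, up to factors polynomial in $q$. It is attained by a generalized ADMM with multiplier momentum and recomputed proximal centres. The upper bound is a priori, needs no bounded domain, depends on the errors only through their sum, and holds with high probability for random errors. The tolerance that preserves the $O(1/N)$ rate rises from the known $N^{-2}$ to $N^{-3/2}$ with one weight, $N^{-7/6}$ with two and $N^{-15/14}$ with three. Each of these exponents is sharp.}
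\end{abstract}

\section{INTRODUCTION}
The alternating direction method of multipliers (ADMM) goes back to Glowinski and Marrocco \cite{GM} and to Gabay and Mercier \cite{GaM}. It is widely used because it treats the two terms of a separable objective one at a time \cite{Boyd}. In its linearized form it accesses them only through their proximal operators. These operators are often computed approximately, because an inner solver is stopped early or the arithmetic has low precision.

The weight of the quadratic term in a proximal operator also has a cost. For the LASSO loss $\|Hx-b\|^2$, the operator of weight $\mu$ solves a linear system with matrix $2H^\top H+\mu I$. A factorization or preconditioner can be reused as long as $\mu$ does not change. We therefore ask what accuracy can be guaranteed from three resources: the number of proximal evaluations, their accuracy, and the number of different weights.

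\subsection{Background}
For a positive definite $P$ we write $\|y\|_P^2=\langle y,Py\rangle$.

\begin{definition}[Approximate minimizer]
A point $w$ is an \emph{$\eps$-minimizer} of $\chi$ if $\chi(w)\le\inf\chi+\eps$.
\end{definition}

\begin{definition}[Approximate proximal operator]\label{def:prox}
For a \emph{weight} $\mu>0$, the set $\prox^{\eps}_{g,\mu}(u)$ consists of all $\eps$-minimizers of $g+\frac\mu2\|\cdot-u\|^2$.
\end{definition}

The theorems of \cite{HWWM} use this notion with $\mu=1$. For general $\mu$ it is the type-1 approximation of \cite{RC}.

\subsection{Problem statement}
With $w=(x,z)$, we consider
\begin{equation}\label{eq:problem}
\underset{x,z}{\text{minimize}}\quad f(w):=g(x)+h(z)\qquad\text{subject to}\quad r(w):=Ax+Bz-c=0 .
\end{equation}
Its Lagrangian is $\cL(w,y)=f(w)+\langle y,r(w)\rangle$ and its optimal value is $f^\star$. For $Y>0$ we measure accuracy by
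\[
\Gap_Y(w):=f(w)-f^\star+Y\|r(w)\| .
\]
If there is a Lagrange multiplier of norm at most $Y/2$, then $f(w)-f^\star\ge-\frac Y2\|r(w)\|$. In that case $\Gap_Y(w)$ bounds both $|f(w)-f^\star|$ and $\frac Y2\|r(w)\|$.

\subsection{WLM-ADMM approximation}
The scheme called WLM-ADMM in \cite{HWWM} has a penalty matrix $P_0\succ0$ and proximal matrices $\lambda_xI-A^\top P_0A$ and $\lambda_zI-B^\top P_0B$. Let $p=(p_x,p_z)$ be the current point, $v$ the scaled multiplier and $y=P_0(v+r(p))$. One \emph{sweep} computes
\begin{subequations}\label{eq:sweep}
\begin{align}
x^+&\in\prox^{\eps_g}_{g,\lambda_x}\big(p_x-\lambda_x^{-1}A^\top y\big),\\
z^+&\in\prox^{\eps_h}_{h,\lambda_z}\big(p_z-\lambda_z^{-1}B^\top[\,y+P_0A(x^+-p_x)\,]\big).
\end{align}
\end{subequations}
WLM-ADMM then sets $p\leftarrow(x^+,z^+)$ and $v\leftarrow v+r(x^+,z^+)$.

\subsection{Related work}
\subsubsection{The inexact proximal ADMM}
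Exact ADMM has an $O(1/N)$ ergodic rate \cite{HY}. Convergence of inexact versions is known under summable errors \cite{EB} and under relative error criteria \cite{AEGM}.

Hamadouche, Wu, Wallace and Mota \cite{HWWM} allow errors that persist. For random errors in $[0,\eps_0]$ with stationary means, their main probabilistic result (Theorem~3 and its convex corollary) bounds the ergodic objective error, plus a multiplier term, by
\begin{equation}\label{eq:source}
O(1/N)+\mathbb E[\eps_g]+\mathbb E[\eps_h]+\gamma\eps_0/\sqrt N
\end{equation}
and by terms containing the distance from the last iterate to a solution. The stated probability is $1-4e^{-\gamma^2/2}$. Variance-based refinements appear in \cite{HWM}. The proof in \cite{HWWM} treats an approximate proximal point as if it supplied a known $\eps$-subgradient. That is a stronger requirement than Definition~\ref{def:prox} \cite{VSBV,RC}, and Section~\ref{sec:examples} shows that the stated bound does not hold.

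\subsubsection{Accumulation of errors}
Under Definition~\ref{def:prox}, the analysis of Schmidt, Le~Roux and Bach \cite{SLB} produces the term $N^{-1}(\sum_i\sqrt{\eps_i})^2$. Rasch and Chambolle \cite[Thm.~3.2]{RC} obtain this term for a primal-dual method in which one of the two operators has such errors. For a constant tolerance their bound has order $1/N+N\eps$. Recent work on inexact primal-dual methods also uses tolerance schedules \cite{PW}.

The best bound we can extract from earlier work uses dual smoothing \cite{Nes}. Approximate minimizers give an inexact oracle for the smoothed dual \cite{DGN}, and the intermediate gradient methods of \cite{DGN2} then give order
\begin{equation}\label{eq:known}
N^{-1}+(\eps/N)^{1/3}+\eps .
\end{equation}
Both routes need $\eps=O(N^{-2})$ to retain the exact rate.

\subsubsection{Lower bounds}
For exact proximal oracles, Woodworth and Srebro \cite{WS} proved that $1/N$ is optimal. Garber \cite{Gar} gives lower bounds for a different, weak proximal oracle. We know of no earlier bound that accounts for the number of weights.

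\subsection{Our approach}\label{sec:scheme}
We keep the sweep \eqref{eq:sweep} and change how its inputs $p$ and $y$ are updated. As in the proximal method of multipliers \cite{Roc}, the centre $p$ is held fixed while the multiplier moves. The multiplier takes a short run of accelerated steps, in the form given in \cite{Tse}. The centre is then recomputed and pulled slightly towards an anchor, as in \cite{Hal}. This recomputation takes place on $q$ nested time scales, with one weight for each.

Fix $P\succ0$ and $\lambda_x,\lambda_z>0$. Let $\|w\|_\Lambda^2=\lambda_x\|x\|^2+\lambda_z\|z\|^2$, with inner product $\langle\cdot,\cdot\rangle_\Lambda$, and put
\begin{equation}\label{eq:env}
E_t(p,y):=\min_w\Big\{\cL(w,y)+\frac t2\|w-p\|_\Lambda^2\Big\}.
\end{equation}
This problem separates in $x$ and $z$. Solving it approximately takes one proximal evaluation of $g$ with weight $t\lambda_x$ and one of $h$ with weight $t\lambda_z$. Such a pair of evaluations, or a sweep, is one \emph{call}. The \emph{error} of a call is $\eps_g+\eps_h$.

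\subsubsection{Parameters}
Choose positive integers $q,b,\omega$. Set $\kappa=4qb$ and
\[
m_0=\omega_0=1,\qquad m_1=\kappa\omega,\quad \omega_1=2\omega,\quad t_1=1,\quad \nu_1=0 .
\]
For $2\le j\le q$ set
\begin{equation}\label{eq:param}
m_j=b^3m_{j-1}^2,\qquad \omega_j=\Big(1+\frac2q\Big)\omega_{j-1},\qquad
t_j=\frac{2\omega_{j-1}}{b^2m_{j-1}^2},\qquad \nu_j=\Big(1+\frac1q\Big)\frac{\omega_{j-1}}{m_{j-1}} .
\end{equation}

\subsubsection{Epochs}
Let $a_i=i/2$, $S_i=i(i+1)/4$ and $\tau_i=a_i/S_i$. An \emph{epoch} for a function $\Phi$, an affine map $r$ and a matrix $P$ starts from a multiplier $s_0=\bar y_0$. For $i=1,\dots,\kappa$ it performs
\begin{equation}\label{eq:epoch}
\begin{aligned}
y_i&=(1-\tau_i)\bar y_{i-1}+\tau_is_{i-1}, &\qquad w_i&\approx\arg\min_w\{\Phi(w)+\langle y_i,r(w)\rangle\},\\
s_i&=s_{i-1}+a_iPr(w_i), & \bar y_i&=(1-\tau_i)\bar y_{i-1}+\tau_is_i .
\end{aligned}
\end{equation}
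Its outputs are $S_\kappa^{-1}\sum_ia_iw_i$ and $\bar y_\kappa$. In a sequence of epochs, each starts from the $s_\kappa$ of its predecessor.

An \emph{ADMM epoch with centre $p$} has $\Phi=f+\frac12\|\cdot-p\|_\Lambda^2$ and $r$ as in \eqref{eq:problem}. It computes $w_i$ by the sweep \eqref{eq:sweep} with $y=y_i$ and $P_0=P/\sqrt\kappa$.

\subsubsection{Recentring}
Recentring at level $j$ takes an old centre $p$, an anchor $o$ and a multiplier $y$. Write $t=t_j$ and $\nu=\nu_j$.
\begin{enumerate}[label=(\roman*)]
\item If $j=1$, set $n=1$ and $\bar\xi=0$. If $j\ge2$, set $n=m_{j-1}/q$, which is an integer. Starting from the multiplier $0$ and using the inner product $\langle\cdot,\cdot\rangle_\Lambda$, run a separate sequence of $n$ epochs for
\begin{equation}\label{eq:aux}
\Phi(w,u)=\cL(w,y)+\frac t2\|w-p\|_\Lambda^2+\frac\nu2\|u-p\|_\Lambda^2,
\end{equation}
with the affine map $w-u$ and the matrix $\frac t4I$. At a multiplier $\xi$, the $u$-step is exactly $u=p+\xi/\nu$, and the $w$-step is one call for $E_t(p-\xi/t,y)$. Let $\bar\xi$ be the mean of the $n$ output multipliers.
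\item Make $n\kappa$ calls for $E_t(p-\bar\xi/t,y)$, and let $w^+$ be the mean of the answers.
\item Return the new centre
\begin{equation}\label{eq:newcentre}
p^+=\frac{\nu p+\bar\xi+(1-1/\kappa)\,t\,w^++(t/\kappa)\,o}{\nu+t}.
\end{equation}
\end{enumerate}

\subsubsection{The recentred scheme}
A \emph{level-$0$ block from $p$} is one ADMM epoch with centre $p$. A \emph{level-$j$ block from $o$} consists of $m_j/m_{j-1}$ blocks of level $j-1$, so it contains $m_j$ ADMM epochs. Its first sub-block starts from $o$. If a sub-block started from $p$, the next one starts from the level-$j$ recentring of $(p,o,y)$. Here $y$ is the mean output multiplier of the ADMM epochs in the sub-block just finished.

\emph{Recentred WLM-ADMM} runs the first $k\le m_q$ ADMM epochs of a level-$q$ block from $w^0$. These epochs form one sequence, with initial multiplier $y^0$. We write $p^e$ for the centre of epoch $e$ and $(w^e,y^e)$ for its outputs. The scheme returns
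\[
\hat w=\frac1k\sum_{e=1}^kw^e,\qquad \hat y=\frac1k\sum_{e=1}^ky^e .
\]

\subsection{Contributions}
Define
\begin{equation}\label{eq:rate}
R_q(N,\eps):=\frac1N+\Big(\frac{\eps^2}{N}\Big)^{\alpha_q}+\eps,\qquad \alpha_q:=\frac{2^q-1}{3\cdot2^q-2}.
\end{equation}
Theorem~\ref{thm:det} bounds the primal-dual gap by the initial distances and the plain sum of the errors. No iterate appears on its right-hand side. Tuning the parameters gives the rate $R_q$ (Corollary~\ref{cor:rate}). Even for $q=1$, this improves on \eqref{eq:known} throughout the range $N^{-2}\ll\eps\ll N^{-1/2}$. Theorem~\ref{thm:prob} is the version for random errors, which replaces \eqref{eq:source}. Theorem~\ref{thm:lower} shows that, for every fixed $q$, no deterministic method with $q$ weights has a better order than $R_q$.

\subsection{Organization}
Section~\ref{sec:main} states and proves these results. Section~\ref{sec:examples} gives counterexamples for the original scheme and compares exponents. Section~\ref{sec:concl} concludes. The standard tools are collected in the Appendix.

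\section{MAIN RESULTS}\label{sec:main}
\subsection{Assumptions}
\begin{assumption}[Problem and parameters]\hfill
\begin{enumerate}[label=\textbf{P.\arabic*}]
\item The functions $g$ and $h$ are closed, proper and convex on Euclidean spaces, and $A,B\neq0$.
\item $\lambda_x\ge4\|A^\top PA\|$ and $\lambda_z\ge4\|B^\top PB\|$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Error models]\hfill
\begin{enumerate}[label=\textbf{M.\arabic*}]
\item Each proximal evaluation returns an arbitrary point of the set in Definition~\ref{def:prox}, with its own tolerance. We write $\mathcal E$ for the sum of the errors of all calls.
\item The tolerances, listed in the order in which they occur, are adapted to a filtration and lie in $[0,\eps_0]$. Given the past, a tolerance has mean at most $\bar\eps_g$ for an evaluation of $g$, and at most $\bar\eps_h$ for an evaluation of $h$.
\end{enumerate}
\end{assumption}
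Neither model restricts the direction of the error. In particular, the error vectors need not have mean zero.

\subsection{Scenario 1: Deterministic errors}
\begin{theorem}[General bound]\label{thm:det}
Assume \textbf{P.1}, \textbf{P.2} and \textbf{M.1}, and let $1\le k\le m_q$. Recentred WLM-ADMM makes at most $4\kappa k$ calls and uses at most $q$ weights for each of $g$ and $h$. For every $w\in\operatorname{dom}f$ and every $y$,
\begin{equation}\label{eq:main}
\cL(\hat w,y)-\cL(w,\hat y)\le\frac1k\Big[8\omega\|w-w^0\|_\Lambda^2+\frac2{\kappa^2}\|y-y^0\|_{P^{-1}}^2+4q\,\mathcal E\Big].
\end{equation}
\end{theorem}

\begin{proof}
The weights are $t_j\lambda_x$ and $t_j\lambda_z$ for $1\le j\le q$. The sweeps take $\kappa k$ calls, and level-$1$ recentring takes at most $\kappa k$. Recentring at a level $j\ge2$ takes $2\kappa m_{j-1}/q$ calls and occurs at most $k/m_{j-1}$ times. The total is at most $4\kappa k$.

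\emph{Step 1: one ADMM epoch.}
By \textbf{P.2},
\[
\|Ax+Bz\|_P^2\le2\|Ax\|_P^2+2\|Bz\|_P^2\le\tfrac12\|w\|_\Lambda^2 .
\]
Hence $\Phi=f+\frac12\|\cdot-p\|_\Lambda^2$ satisfies the hypothesis of Lemma~\ref{lem:agd}. Its dual function is $E_1(p,\cdot)$.

We next estimate how well the sweep minimizes $\Phi+\langle y_i,r\rangle$. The point $x_i$ is an $\eps_g$-minimizer of the $x$-part. Let $\chi$ be the $z$-part, $z^\circ$ its minimizer, and
\[
X=\chi(z_i)-\chi(z^\circ)\ge\tfrac{\lambda_z}2\|z_i-z^\circ\|^2 .
\]
The point $z_i$ is an $\eps_h$-minimizer of $\chi+\langle\zeta,\cdot\rangle$, where $\zeta=\kappa^{-1/2}B^\top PA(x_i-p_x)$. Therefore
\[
X\le\eps_h+\|\zeta\|\,\|z_i-z^\circ\|\le\eps_h+\|\zeta\|^2/\lambda_z+X/2 .
\]
By \textbf{P.2}, $\|\zeta\|^2\le\lambda_x\lambda_z\|x_i-p_x\|^2/(16\kappa)$. If $\eps_i$ is the error of the sweep, it follows that $w_i$ is a $\delta_i$-minimizer with
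\[
\delta_i=2\eps_i+\frac1{8\kappa}\|w_i-p\|_\Lambda^2 .
\]
Insert this into \eqref{eq:agd}. Since $2S_i/(8\kappa)\le a_i/2$, the terms $\|w_i-p\|_\Lambda^2$ on the right are absorbed by those in $a_i\Phi(w_i)$ on the left. Dividing by $S_\kappa$ and using convexity gives, for epoch $e$,
\[
\cL(w^e,y)\le E_1(p^e,y^e)+\frac{\|y-s_0\|_{P^{-1}}^2-\|y-s_\kappa\|_{P^{-1}}^2}{2S_\kappa}+4\sum_{i=1}^\kappa\eps_i .
\]
The multiplier terms telescope over the epochs, and $2S_\kappa\ge\kappa^2/2$. With $\mathcal E_{\rm sw}$ the total error of the sweeps,
\begin{equation}\label{eq:step1}
k\,\cL(\hat w,y)\le\sum_{e=1}^kE_1(p^e,y^e)+\frac2{\kappa^2}\|y-y^0\|_{P^{-1}}^2+4\mathcal E_{\rm sw}.
\end{equation}

In Steps 2 and 3, all norms and inner products are those of $\Lambda$.

\emph{Step 2: one recentring.}
Consider the level-$j$ recentring of $(p,o,y)$, whose calls have total error $\mathcal E'$. Write $m=m_{j-1}$, $t=t_j$, $\nu=\nu_j$ and $\beta=\omega_{j-1}/m$. We claim that for all $w$,
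\begin{equation}\label{eq:step2}
E_\beta(p,y)\le\cL(w,y)+\frac{\nu+t}2\big(\|w-p\|^2-\|w-p^+\|^2\big)+\frac t{2\kappa}\|w-o\|^2+\frac{2q}m\mathcal E' .
\end{equation}
Let $\mathcal E'_1$ and $\mathcal E'_2$ be the total errors in parts (i) and (ii), and put
\[
\chi(w)=\cL(w,y)+\tfrac t2\|w-p\|^2+\langle\bar\xi,w-p\rangle .
\]
By convexity, $w^+$ is an $\mathcal E'_2/(n\kappa)$-minimizer of $\chi$. Lemma~\ref{lem:three} with $\theta=1/\kappa$ gives
\begin{equation}\label{eq:last}
\min\chi\le\chi(w)-\Big(1-\frac1\kappa\Big)\frac t2\|w-w^+\|^2+\frac{\mathcal E'_2}n .
\end{equation}
If $j=1$, then $\min\chi=E_\beta(p,y)$, and \eqref{eq:step2} follows from
$\|w-p^+\|^2\le(1-\frac1\kappa)\|w-w^+\|^2+\frac1\kappa\|w-o\|^2$.

Now let $j\ge2$. Since $m\ge4q$, we have $t=2\beta/(b^2m)\le\nu$. Thus $\frac t4\|w-u\|^2\le\frac t2\|w\|^2+\frac\nu2\|u\|^2$, and Lemma~\ref{lem:agd} applies to \eqref{eq:aux}. The dual function $d$ of that problem is concave and satisfies
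\begin{equation}\label{eq:dual}
d(\bar\xi)=\min\chi-\|\bar\xi\|^2/(2\nu).
\end{equation}
Sum \eqref{eq:agd} over the $n$ epochs and divide by $nS_\kappa$. Let $(\bar w,\bar u)$ be the mean primal output and $\sigma=tnS_\kappa/4$. Jensen's inequality gives, for every $\xi$,
\[
\Phi(\bar w,\bar u)+\langle\xi,\bar w-\bar u\rangle\le d(\bar\xi)+\frac{\|\xi\|^2}{2\sigma}+\frac2n\mathcal E'_1 .
\]
Take $\xi=\sigma(\bar w-\bar u)$ and drop $\frac t2\|\bar w-p\|^2$ to obtain
\[
\cL(\bar w,y)+\frac\nu2\|\bar u-p\|^2+\frac\sigma2\|\bar w-\bar u\|^2\le d(\bar\xi)+\frac2n\mathcal E'_1 .
\]
By \eqref{eq:param}, $\sigma\ge tn\kappa^2/16=2q\beta\ge(q+1)\beta$, so $1/\nu+1/\sigma\le1/\beta$. By the triangle and Cauchy--Schwarz inequalities, the two quadratic terms add up to at least $\frac\beta2\|\bar w-p\|^2$. Hence
\begin{equation}\label{eq:envdual}
E_\beta(p,y)\le d(\bar\xi)+\frac2n\mathcal E'_1 .
\end{equation}
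For $u^+=p+\bar\xi/\nu$ we have the identity
\[
\langle\bar\xi,w-p\rangle-\frac{\|\bar\xi\|^2}{2\nu}=\frac\nu2\|w-p\|^2-\frac\nu2\|w-u^+\|^2 .
\]
Combining it with \eqref{eq:last}, \eqref{eq:dual} and \eqref{eq:envdual} yields
\[
E_\beta(p,y)\le\cL(w,y)+\frac{\nu+t}2\|w-p\|^2-\frac\nu2\|w-u^+\|^2-\Big(1-\frac1\kappa\Big)\frac t2\|w-w^+\|^2+\frac2n\mathcal E' .
\]
By \eqref{eq:newcentre}, $p^+$ is a convex combination of $u^+$, $w^+$ and $o$, so
\[
(\nu+t)\|w-p^+\|^2\le\nu\|w-u^+\|^2+\Big(1-\frac1\kappa\Big)t\|w-w^+\|^2+\frac t\kappa\|w-o\|^2 .
\]
Since $n=m/q$, this proves \eqref{eq:step2}.

\emph{Step 3: induction over the levels.}
Let $I$ be a nonempty initial segment of the ADMM epochs of a level-$j$ block from $o$. Let $\mathcal E_I$ be the total error of the recentrings performed between epochs of $I$. We claim that for all $w$,
\begin{equation}\label{eq:step3}
\sum_{e\in I}E_1(p^e,y^e)\le\sum_{e\in I}\cL(w,y^e)+\frac{\omega_j}2\|w-o\|^2+2q\,\mathcal E_I .
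\end{equation}
For $j=0$ this is the definition of $E_1$.

Let $j\ge1$, and keep the notation $m,t,\nu,\beta$. The segment $I$ consists of some complete sub-blocks followed by a nonempty initial segment of one more. Consider one of the complete sub-blocks, $I'$, with starting point $p$ and mean multiplier $y$. Since $\cL$ is affine in the multiplier, minimizing the induction hypothesis over $w$ gives
\[
\sum_{e\in I'}E_1(p^e,y^e)\le mE_\beta(p,y)+2q\,\mathcal E_{I'} .
\]
Bound $mE_\beta(p,y)$ by \eqref{eq:step2}. For the final sub-block, use the induction hypothesis directly, together with $\omega_{j-1}\le m(\nu+t)$.

When these inequalities are added, the distances to the successive starting points telescope. There are at most $m_j/m$ sub-blocks. We obtain \eqref{eq:step3} with $m(\nu+t)+m_jt/\kappa$ in place of $\omega_j$. For $j=1$ this number is $1+\omega\le\omega_1$. For $j\ge2$ it is at most $\omega_j$, because
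\[
m\nu=\Big(1+\frac1q\Big)\omega_{j-1},\qquad mt=\frac{2\omega_{j-1}}{b^2m}\le\frac{\omega_{j-1}}{2q},\qquad\frac{m_jt}\kappa=\frac{\omega_{j-1}}{2q}.
\]
This proves \eqref{eq:step3}.

Finally, $\omega_q=2\omega(1+2/q)^{q-1}<16\omega$. Substituting \eqref{eq:step3} with $j=q$ into \eqref{eq:step1} gives \eqref{eq:main}.
\end{proof}

\begin{corollary}[Rate with $q$ weights]\label{cor:rate}
Assume \textbf{P.1} and \textbf{M.1}. Let $D,Y,\eps>0$ and $N\ge16q$, and suppose that \eqref{eq:problem} has a solution with
\[
\|A\|^2\|x^\star-x^0\|^2+\|B\|^2\|z^\star-z^0\|^2\le D^2 .
\]
With the parameters \eqref{eq:tuning} below, the scheme makes at most $N$ calls. Every run with $\mathcal E\le N\eps$ satisfies
\begin{equation}\label{eq:cor}
\Gap_Y(\hat w)\le512\,DY\,R_q\Big(N,\frac{q^2\eps}{DY}\Big).
\end{equation}
\end{corollary}

\begin{proof}
Put $\eps'=q^2\eps/(DY)$, $\eta=R_q(N,\eps')$ and $W=\lceil\eta N\rceil$. Choose
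\begin{equation}\label{eq:tuning}
\begin{gathered}
\omega=W^2,\qquad b=\min\Big\{\Big\lceil\frac\eta{\eps'}\Big\rceil,\Big\lfloor\frac N{16q}\Big\rfloor\Big\},\qquad k=\Big\lfloor\frac N{4\kappa}\Big\rfloor,\qquad y^0=0,\\
\rho=\frac Y{4\kappa WD},\qquad P=\rho I,\qquad\lambda_x=4\rho\|A\|^2,\qquad\lambda_z=4\rho\|B\|^2 .
\end{gathered}
\end{equation}
Then $k\ge1$, and so $N/(8\kappa)\le k\le N/(4\kappa)$.

We check that $k\le m_q$. If $b=\lfloor N/(16q)\rfloor$, then $k=1$. Otherwise $b\ge\eta/\eps'$, and \eqref{eq:param} gives
\[
b^3m_q=(b^3m_1)^{2^{q-1}}\ge(b^2W)^{2^q}\ge b^2\eta N\Big(\frac{\eta^3N}{\eps'^2}\Big)^{2^q-1}\ge b^2N .
\]
The last inequality is equivalent to $\eta\ge(\eps'^2/N)^{\alpha_q}$. Thus $m_q\ge N/b\ge k$.

Apply \eqref{eq:main} with $w=w^\star$, for which $\cL(w^\star,\hat y)=f^\star$, and maximize over $\|y\|\le Y$:
\[
\Gap_Y(\hat w)\le\frac1k\Big[32W^2\rho D^2+\frac{2Y^2}{\rho\kappa^2}+4qN\eps\Big]
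=\frac{16WDY}{\kappa k}+\frac{4qN\eps}k\le128\,DY\Big(\frac WN+b\eps'\Big).
\]
Since $\eta\ge\max\{1/N,\eps'\}$, both $W/N$ and $b\eps'$ are at most $2\eta$.
\end{proof}

\subsection{Scenario 2: Random errors}
Theorem~\ref{thm:det} holds for every realization of the errors, so only their sum has to be controlled.

\begin{theorem}[Probabilistic bound]\label{thm:prob}
In the setting of Corollary~\ref{cor:rate}, assume also \textbf{M.2}. Fix $\gamma>0$ and use the parameters \eqref{eq:tuning} with
\[
\eps=\bar\eps_g+\bar\eps_h+\gamma\eps_0/\sqrt N .
\]
Then \eqref{eq:cor} holds with probability at least $1-e^{-\gamma^2}$. In particular, if $N\ge48$ and $q=\lceil\log_2\log_2N\rceil$, then with this probability
\begin{equation}\label{eq:prob}
\Gap_Y(\hat w)\le1536\Big[\frac{DY}N+q^2\Big(\bar\eps_g+\bar\eps_h+\frac{\gamma\eps_0}{\sqrt N}\Big)\Big].
\end{equation}
\end{theorem}

\begin{proof}
The order of the evaluations is deterministic, and there are at most $N$ for each function. Lemma~\ref{lem:azuma} with $M\le2N$ and $s=\gamma\eps_0\sqrt N$ gives $\Pr(\mathcal E>N\eps)\le e^{-\gamma^2}$. Corollary~\ref{cor:rate} then gives the first claim.

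For the second, $N\ge48$ ensures $N\ge16q$. Let $\eps'>0$ and $u=\max\{1/N,\eps'\}$. Since $3\alpha_q=1-1/(3\cdot2^q-2)$ and $2^q\ge\log_2N$,
\[
(\eps'^2/N)^{\alpha_q}\le u^{3\alpha_q}\le uN^{1/(3\cdot2^q-2)}\le2u .
\]
Hence $R_q(N,\eps')\le3(1/N+\eps')$, and \eqref{eq:prob} follows.
\end{proof}

\subsection{Scenario 3: Worst-case errors for arbitrary methods}
Take the constraint $x-z=0$. An \emph{instance} is a pair of convex $Y$-Lipschitz functions $g,h$ on some $\R^d$ such that $g+h$ has a minimizer of norm at most $D$.

A \emph{$q$-weight method} is a deterministic algorithm that knows $d,N,\eps,D,Y$. It makes at most $N$ queries $(u,\mu)$ to each function and receives a point of $\prox^\eps_{g,\mu}(u)$ or $\prox^\eps_{h,\mu}(u)$. It may choose points and weights adaptively, but in any run it uses at most $q$ different weights for each function. It may return any point $\hat x$.

Let $\Err_q(N,\eps)$ be the infimum, over these methods, of the supremum of $(g+h)(\hat x)-\min(g+h)$ over all instances and admissible answers.

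\begin{theorem}[Optimality]\label{thm:lower}
For all integers $N,q\ge1$ and all $0<\eps\le DY$,
\[
\frac{DY}{68\,q}\,R_q\Big(N,\frac\eps{DY}\Big)\le\Err_q(N,\eps)\le1024\,q^2\,DY\,R_q\Big(N,\frac\eps{DY}\Big).
\]
\end{theorem}

We will construct functions that can be explored quickly only with weights from a prescribed interval. A method with $q$ weights must miss one of $q+1$ disjoint intervals.

Set $T=2N$, $n=2T$, $\hat\eps=\eps/(DY)$ and $\delta=T\hat\eps$. Denote the standard basis of $\R^{2n}$ by $e_1,e'_1,\dots,e_n,e'_n$. Put
\[
U_k=\operatorname{span}\{e_i,e'_i:i\le k\},\qquad \mathbf 1_k=e_1+\dots+e_k,
\]
with $U_0=\{0\}$ and $\mathbf 1_0=0$. We call a function $G$ \emph{slow at the weight $\mu$} if $\prox^\delta_{G,\mu}(u)$ meets $U_k$ whenever $1\le k\le T$ and $u\in U_{k-1}$. We call a pair $(G,H)$ \emph{$W$-hard} if both functions are nonnegative, convex and $\sqrt{2n}$-Lipschitz, both vanish at $\mathbf 1_n$, and $G+H\ge W$ on $U_T$.

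The first lemma is a form of the resisting oracle argument \cite{NY,WS}.

\begin{lemma}\label{lem:lift}
Let $(G_j,H_j)$, $1\le j\le J$, be $W$-hard pairs. Suppose that $H_j$ is slow at every weight and $G_j$ is slow at every weight outside a set $I_j$. If no set of $q$ weights meets all the $I_j$, then
\[
\Err_q(N,\eps)\ge\frac{DY\,W}{2\sqrt2\,JT}.
\]
\end{lemma}

\begin{proof}
On $(\R^{2n+T+1})^J$ consider
\[
g_0(x)=\sum_jG_j(V_j^\top x_j),\qquad h_0(x)=\sum_jH_j(V_j^\top x_j),
\]
where each $V_j$ has $2n$ orthonormal columns, to be chosen during the run. The proximal problems separate over $j$.

Fix a component $j$, and let $u_k$ be its part of the $k$th query, counting the queries to both functions. On receiving $u_k$, choose $V_je_k$ and $V_je'_k$ orthogonal to the earlier columns and to $u_1,\dots,u_k$. All later columns will also be orthogonal to these queries. So $u=V_j^\top u_k$ is already determined and lies in $U_{k-1}$.

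If the queried function is $h_0$, or the weight is outside $I_j$, take a $\delta$-approximate proximal point $\xi\in U_k$ of $H_j$ or $G_j$ at $u$. Answer $u_k+V_j(\xi-u)$. This uses only columns already chosen. It has error at most $\delta$ for every permitted completion of $V_j$, because the component is constant in directions orthogonal to the range of $V_j$.

If instead $g_0$ is queried with a weight in $I_j$, complete $V_j$ at once, orthogonally to all queries so far. Answer exactly in this component from then on.

When the method returns $\hat x$, complete each unfinished $V_j$ orthogonally to all queries and to $\hat x_j$. The dimension $2n+T+1$ leaves room for all these choices. Some $I_j$ was never met by a query to $g_0$, and for that component $V_j^\top\hat x_j\in U_T$. Hence $(g_0+h_0)(\hat x)\ge W$, whereas $\min(g_0+h_0)=0$.

The functions $g_0,h_0$ are $\sqrt{2nJ}$-Lipschitz, their sum has a minimizer of norm $\sqrt{nJ}$, and every answer has error at most $J\delta$. Set $s=DY/(2\sqrt2JT)$ and $g(x)=s\,g_0(\sqrt{nJ}\,x/D)$, and define $h$ likewise. This is an instance with constants $D$ and $Y$. The rescaling multiplies all weights by one constant, so it maps $q$-weight methods to $q$-weight methods. The errors become at most $sJ\delta\le\eps$, and the final gap is at least $sW$.
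\end{proof}

The next construction attaches a spike to each step of a staircase. The use of mutually orthogonal spikes recalls the simplex lower bound for linear minimization oracles \cite{Jag}.

\begin{lemma}\label{lem:window}
Let $\ell$ be an integer and $0<W\le\ell\le T$. There is a $W$-hard pair $(G,H)$ such that $H$ is slow at every weight, and $G$ is slow at every $\mu$ with
\begin{equation}\label{eq:window}
\min\Big\{\frac{\mu\ell^2}2,\ \frac{W^2}{\mu\ell},\ W\Big\}\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
We use three kinds of \emph{atoms}:
\begin{itemize}
\item the \emph{steps} $\mathbf 1_0,\dots,\mathbf 1_{n-1}$, each of cost $W$;
\item the \emph{spikes} $\mathbf 1_{i-1}+\ell e'_i$, $1\le i\le n$, of cost $0$;
\item the \emph{target} $\mathbf 1_n$, of cost $0$.
\end{itemize}
For a probability vector $\theta$ on the atoms, let $a(\theta)$ be the mean atom and $C(\theta)$ the mean cost. Define
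\[
G(x)=\min_\theta\big\{C(\theta)+\|x-a(\theta)\|_1\big\},\qquad H(x)=\sum_{i=1}^n|\langle x,e'_i\rangle| .
\]
Both functions are convex and nonnegative, and both vanish at $\mathbf 1_n$. They are $1$-Lipschitz for $\|\cdot\|_1$, hence $\sqrt{2n}$-Lipschitz.

\emph{Hardness.}
Let $x\in U_T$, and let $\theta$ give masses $\theta_1,\theta_2,\theta_3$ to the steps, the spikes and the target. All atoms have nonnegative entries. By the triangle inequality, the $e'$-coordinates contribute at least $\ell\theta_2$ to $\|x-a(\theta)\|_1+H(x)$. The coordinates $e_{T+1},\dots,e_n$ contribute at least $T\theta_3$. Therefore
\[
C(\theta)+\|x-a(\theta)\|_1+H(x)\ge W\theta_1+\ell\theta_2+T\theta_3\ge W .
\]

\emph{Slowness.}
The proximal operator of $H$ soft-thresholds the $e'$-coordinates and so preserves $U_{k-1}$.

For $G$, fix $1\le k\le T$ and $u\in U_{k-1}$. Let $x$ minimize $F=G+\frac\mu2\|\cdot-u\|^2$, let $\theta$ attain $G(x)$, and put $a=a(\theta)$. Let $\Pi$ be the projection onto $U_{k-1}$ and $\Pi^\perp=I-\Pi$. Then
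\[
F(x)=C(\theta)+\|\Pi(x-a)\|_1+\frac\mu2\|\Pi x-u\|^2+Z,\qquad Z:=\|\Pi^\perp(x-a)\|_1+\frac\mu2\|\Pi^\perp x\|^2\ge0 .
\]
Call an atom \emph{late} if it is not in $U_{k-1}$. Every late atom has projection $\mathbf 1_{k-1}$. Let $\Theta\le1$ be the mass of the late atoms of cost $0$. Move the mass of the late steps to the step $\mathbf 1_{k-1}$, which leaves the cost unchanged. We can then move the mass $\Theta$ in either of two ways.

(a) Move it to the spike $\mathbf 1_{k-1}+\ell e'_k$. The cost is unchanged and the mean atom becomes $\Pi a+\Theta\ell e'_k$. For $x'=\Pi x+\Theta\ell e'_k\in U_k$ we get
\[
F(x')\le F(x)-Z+\frac\mu2\Theta^2\ell^2\le F(x)+\frac{\mu\ell^2}2 .
\]

(b) Move it to the step $\mathbf 1_{k-1}$. The cost rises by $W\Theta$ and the mean atom becomes $\Pi a$. Hence
\[
F(\Pi x)\le F(x)+W\Theta-Z\le F(x)+W .
\]
To bound $Z$ from below, put
\[
\zeta=\frac W\ell\sum_{i=k}^{k+\ell-1}(e_i+e'_i),
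\]
which is defined because $k+\ell-1<n$. Then $\zeta\perp U_{k-1}$, $\|\zeta\|_\infty\le1$ and $\|\zeta\|^2=2W^2/\ell$.

Each late atom of cost $0$ has inner product at least $W$ with $\zeta$. For a spike with $k\le i<k+\ell$ this comes from $\ell e'_i$. For the later spikes and the target it comes from $e_k,\dots,e_{k+\ell-1}$. Thus $\langle\zeta,a\rangle\ge W\Theta$, and
\[
Z\ge\langle\zeta,a-x\rangle+\frac\mu2\|\Pi^\perp x\|^2\ge\langle\zeta,a\rangle-\frac{\|\zeta\|^2}{2\mu}\ge W\Theta-\frac{W^2}{\mu\ell}.
\]
So we also have $F(\Pi x)\le F(x)+W^2/(\mu\ell)$.

Under \eqref{eq:window}, one of $x'$ and $\Pi x$ is therefore a $\delta$-minimizer of $F$ in $U_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Upper bound.}
If $N<16q$, return $0$. Its error is at most $2DY\le32qDY/N$.

Otherwise apply Corollary~\ref{cor:rate} with $A=I$, $B=-I$, $c=0$ and $w^0=0$, and with $2D$ and $2\eps$ in place of $D$ and $\eps$. Return the $x$-part $\hat x$ of $\hat w$. Since $h$ is $Y$-Lipschitz, $(g+h)(\hat x)-f^\star\le\Gap_Y(\hat w)$. The bound follows from $R_q(N,q^2\hat\eps)\le q^2R_q(N,\hat\eps)$.

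\emph{Lower bound.}
We apply Lemma~\ref{lem:lift} three times.

First we use the alternating chain of \cite{WS}. Write $x_i=\langle x,e_i\rangle$ for $1\le i\le n$ and $x_0=1$. Let
\[
G(x)=\sum_{i\text{ odd}}|x_i-x_{i-1}|,\qquad H(x)=\sum_{i\text{ even}}|x_i-x_{i-1}| .
\]
Each coordinate occurs at most once in each sum, and $G+H\ge|x_n-x_0|=1$ on $U_T$. So the pair is $1$-hard. The proximal problems separate into pairs of adjacent coordinates and single coordinates, so the exact operators map $U_{k-1}$ into $U_k$. Lemma~\ref{lem:lift} applies with $J=1$, $I_1=\emptyset$ and $W=1$.

Second, take Lemma~\ref{lem:window} with $W=\delta$ and $\ell=T$. Condition \eqref{eq:window} holds for every $\mu$. Lemma~\ref{lem:lift} applies with $J=1$, $I_1=\emptyset$ and $W=T\hat\eps$.

Third, let $\eta=(\hat\eps^2/T)^{\alpha_q}$ and suppose that $\eta\ge2\max\{1/T,\hat\eps\}$. Put
\[
W=\lfloor\eta T/2\rfloor\ge\eta T/4,\qquad K=\lceil W/\delta\rceil\le\eta/\hat\eps,\qquad \ell_0=W,\qquad \ell_{j+1}=K^2\ell_j^2 .
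\]
The integers $\ell_j$ are nondecreasing. By the definition of $\alpha_q$,
\[
\ell_q=W(K^2W)^{2^q-1}\le\eta T\Big(\frac{\eta^3T}{\hat\eps^2}\Big)^{2^q-1}=T .
\]
For $0\le j\le q$, Lemma~\ref{lem:window} with $\ell=\ell_j$ gives a $W$-hard pair whose first function is slow outside
\[
I_j=\Big\{\mu:\ \frac{2\delta}{\ell_j^2}<\mu<\frac{W^2}{\delta\ell_j}\Big\}.
\]
For $i>j$ we have $W^2/(\delta\ell_i)\le W^2/(\delta K^2\ell_j^2)\le\delta/\ell_j^2$. So these $q+1$ sets are pairwise disjoint, and Lemma~\ref{lem:lift} applies with $J=q+1$.

If instead $\eta<2\max\{1/T,\hat\eps\}$, the first two constructions already give the next inequality. In all cases,
\[
\frac{\Err_q(N,\eps)}{DY}\ge\frac{\max\{1/T,\ \hat\eps,\ \eta/4\}}{2\sqrt2\,(q+1)}\ge\frac{R_q(2N,\hat\eps)}{12\sqrt2\,(q+1)}\ge\frac{R_q(N,\hat\eps)}{68\,q}. \qedhere
\]
\end{proof}

\begin{remark}
In all three constructions the exact proximal point of $H$ can be returned. The lower bound therefore remains valid if $h$ has an exact oracle with unrestricted weights. Constant tolerances satisfy \textbf{M.2}, so the bound also applies to the error model of Scenario~2.
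\end{remark}

\section{ANALYTICAL EXAMPLES}\label{sec:examples}
\subsection{Failure of the original bound}
Consider the original WLM-ADMM in one dimension, with $A=1$, $B=-1$, $c=0$, $P_0=1/2$, $\lambda_x=\lambda_z=1$ and zero initial values. These parameters satisfy the assumptions of \cite{HWWM}.

Let $g=h=a|\cdot|$ with $a>0$, and put $\eps=2a^2$. We claim that $x^k=z^k=ka$, $v^k=0$ is an admissible run. The two subproblems in \eqref{eq:sweep} minimize $a|s|+\frac12(s-u)^2$, with $u=ka$ and $u=(k+\frac12)a$. Their minima are at least $au-a^2/2$. The point $s=(k+1)a$ thus has errors at most $2a^2$ and $9a^2/8$, which proves the claim.

At the mean of the first $N$ iterates, the objective error is $(N+1)\eps/2$. The multiplier term of \cite{HWWM} vanishes along this run. The right-hand side of their convex probabilistic bound, including its last-iterate terms, equals $4\eps+\gamma\eps/\sqrt N$. That bound is therefore violated with probability one for large $N$.

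The nonconvex statement of \cite{HWWM} fails even without errors. For $g=h=\frac12\cos$, the exact iterates stay at $0$, where $f-f^\star=2$, while the stated bound tends to zero. This is why we assume convexity.

\subsection{Comparison of exponents}
Table~\ref{tab:rates} evaluates the bounds for $DY=1$. By Theorem~\ref{thm:lower}, for fixed $q$ the rate $O(1/N)$ is attainable if and only if
\[
\eps=O\big(N^{-1-1/(2^{q+1}-2)}\big).
\]
Likewise, reaching accuracy $O(\eps)$ takes $\Theta(\eps^{-1-1/(2^q-1)})$ calls.

\begin{table}[h]
\centering
\caption{Orders of magnitude. The last three rows are optimal for their number of weights.}
\label{tab:rates}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Bound & Error when $\eps=1/N$ & Tolerance for $O(1/N)$ & Calls to reach $O(\eps)$\\
\hline
\cite{RC}, stopped at the best time & $N^{-1/2}$ & $N^{-2}$ & not guaranteed\\
Dual smoothing, \eqref{eq:known} & $N^{-2/3}$ & $N^{-2}$ & $\eps^{-2}$\\
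Corollary~\ref{cor:rate}, $q=1$ & $N^{-3/4}$ & $N^{-3/2}$ & $\eps^{-2}$\\
Corollary~\ref{cor:rate}, $q=2$ & $N^{-9/10}$ & $N^{-7/6}$ & $\eps^{-4/3}$\\
Corollary~\ref{cor:rate}, $q=3$ & $N^{-21/22}$ & $N^{-15/14}$ & $\eps^{-8/7}$\\
\hline
\end{tabular}
\end{table}

\section{CONCLUSION}\label{sec:concl}
Under unstructured proximal errors, no deterministic method with a fixed number $q$ of weights achieves $O(1/N)+O(\eps)$ uniformly. The missing term is $(\eps^2/N)^{\alpha_q}$. Recentred WLM-ADMM attains the resulting rate for general linear constraints, and does so with high probability when the errors are random. With about $\log_2\log_2N$ weights it recovers the form of \eqref{eq:source}, up to a factor $O((\log\log N)^2)$ on the error terms.

We have not optimized the constants or their polynomial dependence on $q$, and we report no numerical experiments. The lower bound concerns deterministic methods in a dimension that grows with $N$. The tuned scheme needs $N$ and bounds on $D$, $Y$ and the mean error. Finally, we count proximal calls and not the work inside them, which may increase as the weight decreases.

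\appendix
\section*{Some known results}
\begin{lemma}\label{lem:three}
Let $Q$ be a positive semidefinite quadratic form such that $\chi-Q$ is convex, and let $w^+$ be an $\eps$-minimizer of $\chi$. For all $w$ and $\theta\in(0,1]$,
\[
\chi(w^+)+(1-\theta)Q(w-w^+)\le\chi(w)+\eps/\theta .
\]
\end{lemma}

\begin{proof}
We have
\[
\chi(w^+)-\eps\le\chi\big((1-\theta)w^++\theta w\big)\le(1-\theta)\chi(w^+)+\theta\chi(w)-\theta(1-\theta)Q(w-w^+).
\]
Rearrange and divide by $\theta$.
\end{proof}

The next lemma is the estimate for a fast gradient method with an inexact oracle \cite{DGN,Tse}. We include the proof because we need to keep the final distance term. It is valid for any choice of inner products.

\begin{lemma}\label{lem:agd}
Let $\Phi$ be closed, proper and strongly convex, and let $r$ be affine with linear part $K$. Suppose that $\Phi-\|K\cdot\|_P^2$ is convex. Put $d(y)=\min_w\{\Phi(w)+\langle y,r(w)\rangle\}$. If each $w_i$ in \eqref{eq:epoch} is a $\delta_i$-minimizer, then for all $y$,
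\begin{equation}\label{eq:agd}
\sum_{i=1}^\kappa a_i\big[\Phi(w_i)+\langle y,r(w_i)\rangle\big]\le S_\kappa d(\bar y_\kappa)+\frac12\|y-s_0\|_{P^{-1}}^2-\frac12\|y-s_\kappa\|_{P^{-1}}^2+2\sum_{i=1}^\kappa S_i\delta_i .
\end{equation}
\end{lemma}

\begin{proof}
Let $l_i(y)=\Phi(w_i)+\langle y,r(w_i)\rangle$, so that $d\le l_i$. Apply Lemma~\ref{lem:three} to $\Phi+\langle y_i,r\rangle$ with $\theta=1/2$. For all $w$ and $y$,
\[
\Phi(w)+\langle y,r(w)\rangle\ge l_i(y)+\langle y-y_i,K(w-w_i)\rangle+\tfrac12\|K(w-w_i)\|_P^2-2\delta_i .
\]
Hence $d(y)\ge l_i(y)-\frac12\|y-y_i\|_{P^{-1}}^2-2\delta_i$.

Use this at $\bar y_i$. We have $\bar y_i-y_i=\tau_i(s_i-s_{i-1})$, $S_i\tau_i^2\le1$ and $S_i=S_{i-1}+a_i$. Therefore
\begin{align*}
S_id(\bar y_i)+2S_i\delta_i&\ge S_{i-1}l_i(\bar y_{i-1})+a_il_i(s_i)-\tfrac12\|s_i-s_{i-1}\|_{P^{-1}}^2\\
&\ge S_{i-1}d(\bar y_{i-1})+a_il_i(y)+\tfrac12\|y-s_i\|_{P^{-1}}^2-\tfrac12\|y-s_{i-1}\|_{P^{-1}}^2 .
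\end{align*}
The second line uses $l_i\ge d$ and $a_ir(w_i)=P^{-1}(s_i-s_{i-1})$. Sum over $i$, noting that $S_0=0$.
\end{proof}

\begin{lemma}[Azuma--Hoeffding \cite{Hoe,Azu}]\label{lem:azuma}
Let $X_1,\dots,X_M\in[0,\eps_0]$ be adapted to a filtration $(\mathcal F_i)$. For $s>0$,
\[
\Pr\Big(\sum_{i=1}^M\big(X_i-\mathbb E[X_i\mid\mathcal F_{i-1}]\big)\ge s\Big)\le\exp\Big(-\frac{2s^2}{M\eps_0^2}\Big).
\]
\end{lemma}

\end{document}
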